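\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks[2]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\tP}{\widetilde{\mathbb{P}}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\Pe}{\mathsf{P}_{\mathrm{e}}}
\newcommand{\Ps}{\mathsf{P}_{\mathrm{s}}}
\newcommand{\Esp}{E_{\mathrm{sp}}}
\newcommand{\Esim}{E_{\mathrm{sim}}}

\begin{document}

\title{The Reliability Function of Variable-Length Broadcast to Many Statistically Identical Receivers That Must Stop Together}
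\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variable-length feedback codes attain Burnashev's exponent $B(1-R/C)$ on degraded common-message broadcast channels if the receivers may stop at different times. We study what remains of this exponent when they must agree on the end of the packet through the channel alone. Let $E$ be the error exponent, and let $S\le E$ be the exponent of the probability that two receivers stop at different times. We assume that the receivers have the same discrete memoryless marginal channel, whose zero-error capacity is zero, and that their outputs are conditionally independent or satisfy a uniform positivity condition. When the number $K$ of receivers tends to infinity subexponentially in the expected length, we prove that $(E,S)$ is achievable at a rate $0<R<C$ if and only if $R/C+(E-S)/B+S/\Gamma\le1$. Here $\Gamma$ is the largest Chernoff information between two inputs. The reliability function with simultaneous stopping is therefore $\Gamma(1-R/C)$. For fixed $K\ge2$, the converse holds with $\Gamma$ replaced by $\Gamma+O(1/\sqrt{\ln K})$, and also by $2\Gamma$ if the outputs are independent. For independent erasure channels and Z-channels we find the region for every $K$. We also show that if $S$ may exceed $E$ and passes a finite threshold, the best $E$ above the critical rate is the sphere-packing exponent.
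\end{abstract}

\section{Introduction}
The capacity of a discrete memoryless channel (DMC) is the same with and without feedback~\cite{Sha56}. For codes of fixed length, so is the reliability function above the critical rate~\cite{Nak19}. A random transmission time changes the picture. Burnashev~\cite{Bur76} proved that the reliability function is then
\begin{equation}
B\Big(1-\frac RC\Big),\qquad 0<R<C, \label{eq:burn}
\end{equation}
where $C$ is the capacity and $B$ is the largest relative entropy between the output distributions of two inputs. The scheme of Yamamoto and Itoh~\cite{YI79} attains \eqref{eq:burn} by repeating a packet until it is confirmed. With one receiver and noiseless feedback, both terminals always know when the packet has ended.

Truong and Tan~\cite{TT17} extended \eqref{eq:burn} to the stochastically degraded discrete memoryless broadcast channel (DM-BC) with a common message. Each of their receivers has its own stopping time, and they point out that an implementation needs an end-of-packet signal delivered outside the channel. Without such a signal, receivers that stop at different times no longer share a packet boundary. In the Yamamoto--Itoh scheme this happens as soon as one receiver misses a confirmation that another one hears. The exponent of a missed confirmation tends to zero as the error exponent approaches \eqref{eq:burn}.

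We ask how reliably a message can be broadcast when the receivers must also stop together. This requirement turns the end of the packet into an instance of the coordinated attack problem~\cite{HM90}. For many statistically identical receivers, we determine its cost exactly.

\subsection{Main Contributions}
We consider receivers with a common marginal channel of zero zero-error capacity. Their outputs are either conditionally independent, or dependent but uniformly noisy given one another (Definition~\ref{def:hom}). Let $E$ be the error exponent, $S$ the exponent of the probability of unequal stopping times, and $\Gamma$ the largest Chernoff information between two inputs.
\begin{itemize}
\item Suppose that the number of receivers tends to infinity, arbitrarily slowly but subexponentially. We show that for $0<R<C$ and $S\le E$ the achievable region is
\begin{equation}
\frac RC+\frac{E-S}{B}+\frac S\Gamma\le1. \label{eq:region}
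\end{equation}
The face $S=0$ is the formula of Burnashev and of Truong and Tan. The face $S=E$ gives the reliability function with simultaneous stopping, $\Gamma(1-R/C)$. Adding subexponentially many stronger receivers does not change the region.
\item For every fixed $K\ge2$ we prove a converse of the same form, with a constant $\Gamma_K$ that tends to $\Gamma$. When $B$ is finite, it shows that Burnashev's exponent is incompatible with any $S>0$. The key step is that the decision to stop must be settled a fraction $S/\Gamma_K$ of the expected length in advance, however the feedback is used.
\item For independent erasure channels and Z-channels we find the region with $S\le E$ for every $K$. Three receivers already give \eqref{eq:region}, whereas two receivers can do strictly better.
\item For every $K\ge2$, every $S\ge\Gamma_K$ and every rate above the critical rate, we show that the best error exponent is that of block codes without feedback.
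\end{itemize}

\subsection{Related Works}
The closest work is~\cite{TT17}, whose model we use. Trillingsgaard \emph{et al.}~\cite{TYDP18a,TYDP18b} studied common-message broadcast at a fixed error probability, also with a separate stopping time for each receiver. Berlin \emph{et al.}~\cite{BNRT09} gave a short converse for \eqref{eq:burn} by separating a communication phase from a binary test. The last step of our converse is in the same spirit.

Disagreement about a stopping time also arises between a transmitter and a single receiver when the feedback is noisy. Draper and Sahai~\cite{DS08} added a separate synchronization mechanism to the Yamamoto--Itoh scheme for this reason, and Niesen and Tchamkerten~\cite{NT09} studied how well a stopping time can be tracked through noise. Our feedback is noiseless. The encoder therefore sees a disagreement forming and can try to repair it, and a converse has to account for this. The trade-offs in~\cite{NZ12,LJ20} involve the probability of an erasure or of a long transmission to one receiver. We do not constrain that probability, provided that all receivers continue together.

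Chains of executions, in which neighbours look the same to some participant, are the standard tool for impossibility results on agreement~\cite{HM90,FLP85,SW89}. Randomized coordinated attack is treated in~\cite{VL96,KLR26}. We borrow the chains from this literature and measure how likely their members are under the channel law. Fraigniaud, Patt-Shamir and Rajsbaum~\cite{FPR25,FPR26} optimize agreement among processes whose messages to one another are lost at random. The two-party flipping rule and the factor $\min\{\epsilon,\epsilon^2+(1-\epsilon)^2\}$ in our Theorem~\ref{thm:erasure} already occur in their setting. Chernoff information also governs the speed of common learning from i.i.d.\ private signals~\cite{FII23}, a model with no encoder. To our knowledge, the trade-off \eqref{eq:region} has not been studied before.

\subsection{Paper Organization}
Section~\ref{sec:setting} defines the problem, and Section~\ref{sec:results} states the results and their limitations. Sections~\ref{sec:ach} and~\ref{sec:conv} prove the two halves of the main theorem. The appendices treat erasure-type channels and the sphere-packing bound.

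\section{Problem Setting}\label{sec:setting}
\subsection{Notational Conventions}
All alphabets are finite, logarithms are natural, and $1/\infty=0$. Relative entropy is denoted by $D$. For $q>1$ and $\nu\ll\mu$, the R\'enyi divergence is $D_q(\nu\|\mu):=\frac1{q-1}\ln\sum_y\nu(y)^q\mu(y)^{1-q}$. We put $\|Z\|_p:=(\bbE|Z|^p)^{1/p}$.

For random variables $Z_N$ and numbers $z_N$, we write $Z_N\lesssim z_N$ if the probability of $Z_N>z_N+\delta N$ tends to zero for every $\delta>0$. By the \emph{law of large numbers} we mean the following consequence of Kolmogorov's inequality for martingales. If $O(N)$ adapted terms have uniformly bounded conditional second moments, then the largest deviation of a partial sum from the sum of the corresponding conditional means is $\lesssim0$.

\subsection{Basic Definitions}
A $K$-user DM-BC is a transition matrix $\bV(\by|x)$, where $\by=(y_1,\dots,y_K)$. The output vector at time $t$ is $\bY_t$, and $Y_j^t$ denotes the first $t$ outputs of receiver $j$.

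\begin{definition}\label{def:code}
An \emph{$(M,N)$-code} consists of the following.
\begin{itemize}
\item A message $W$, uniform on $\{1,\dots,M\}$, and an independent seed $U$ known only to the encoder.
\item Encoding functions $X_t=f_t(W,U,\bY_1,\dots,\bY_{t-1})$ for $t\ge1$.
\item For each $j$, a stopping time $\tau_j$ of the filtration $\{\sigma(Y_j^t)\}_{t\ge0}$ and an estimate $\hat W_j$ that is a function of $Y_j^{\tau_j}$. The stopping times satisfy $\bbE[\max_j\tau_j]\le N$.
\end{itemize}
Its \emph{error probability} and its \emph{desynchronization probability} are
\begin{equation}
\Pe:=\bbP(\hat W_j\ne W\text{ for some }j),\qquad \Ps:=\bbP(\tau_i\ne\tau_j\text{ for some }i,j).
\end{equation}
\end{definition}

Apart from the seed, these are the codes of~\cite{TT17}. The codes that we construct do not use the seed.

\begin{definition}
A triple $(R,E,S)\in[0,\infty)^3$ is \emph{achievable} if there are $(M_N,N)$-codes, for all large integers $N$, such that
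\begin{equation}
\liminf_{N\to\infty}\frac{\ln M_N}N\ge R,\qquad
\liminf_{N\to\infty}\frac{-\ln\Pe}N\ge E,\qquad
\liminf_{N\to\infty}\frac{-\ln\Ps}N\ge S.
\end{equation}
We use the same definition when the DM-BC depends on $N$. The \emph{reliability function with simultaneous stopping} is
\begin{equation}
\Esim(R):=\sup\{E:(R,E,E)\text{ is achievable}\}.
\end{equation}
\end{definition}

Thus $\Esim$ is the best exponent when a transmission counts as successful only if all receivers output $W$ at the same time. By a diagonal argument, the set of achievable triples is closed.

\begin{definition}
Let $V$ be a DMC from $\calX$ to $\calY$ with rows $V_x=V(\cdot|x)$ and capacity $C$. Define
\begin{align}
B&:=\max_{x,x'}D(V_x\|V_{x'}),\\
\Gamma&:=\max_{x,x'}\,\min_Q\,\max\{D(Q\|V_x),D(Q\|V_{x'})\}. \label{eq:Gamma}
\end{align}
\end{definition}

The minimum in \eqref{eq:Gamma} is the Chernoff information~\cite{Che52} between $V_x$ and $V_{x'}$. Throughout the paper we assume that $C>0$, that $\Gamma<\infty$, and that every output can be produced by some input. We allow $B=\infty$. The condition $\Gamma<\infty$ says that any two inputs have a common output, that is, the zero-error capacity is zero. If it fails, the channel itself carries a perfect termination signal. We fix minimizers $Q_{xx'}=Q_{x'x}$ in \eqref{eq:Gamma}, and note that $Q_{xx}=V_x$.

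\begin{definition}\label{def:hom}
Let $0<v<1$. A DM-BC is \emph{$(V,v)$-homogeneous} if all its marginal channels equal $V$ and one of the following holds.
\begin{itemize}
\item[(I)] The outputs are conditionally independent given the input, and every positive entry of $V$ is at least $v$.
\item[(P)] All entries of $\bV$ are positive. Given the input and all other outputs, each output takes each value with probability at least $v$.
\end{itemize}
\end{definition}

Condition (P) allows strong dependence. For instance, it holds if an arbitrary channel common to all receivers is followed by independent copies of a channel with entries at least $v$. In both cases, the positive entries of $V$ are at least $v$ and those of $\bV$ are at least $v^K$. Both conditions are inherited by subsets of the receivers.

\section{Main Results}\label{sec:results}
\begin{theorem}\label{thm:main}
There is a constant $\kappa=\kappa(V,v)>0$ with the following property. Consider a $(V,v)$-homogeneous DM-BC with $K\ge2$ receivers, and put
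\begin{equation}
\Gamma_K:=\begin{cases}\min\{2\Gamma,\ \Gamma+\kappa/\sqrt{\ln K}\}&\text{under (I)},\\
\Gamma+\kappa/\sqrt{\ln K}&\text{under (P)}.\end{cases}\label{eq:GammaK}
\end{equation}
Let $0<R<C$ and $0\le S\le E$. The triple $(R,E,S)$ is achievable if \eqref{eq:region} holds. Conversely, if it is achievable, then
\begin{equation}
\frac RC+\frac{E-S}B+\frac S{\Gamma_K}\le1. \label{eq:outer}
\end{equation}
\end{theorem}

The two bounds meet as the number of receivers grows.

\begin{corollary}\label{cor:many}
Let the $N$-th DM-BC have $e^{o(N)}$ receivers. Suppose that $K_N\to\infty$ of them form a $(V,v)$-homogeneous DM-BC, where $V$, $v$ and the choice between (I) and (P) do not depend on $N$. Suppose also that $V$ is a stochastically degraded version of the marginal channel of every other receiver. Then, for $0<R<C$ and $0\le S\le E$, the triple $(R,E,S)$ is achievable if and only if \eqref{eq:region} holds. In particular,
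\begin{equation}
\Esim(R)=\Gamma\Big(1-\frac RC\Big),\qquad 0<R<C.
\end{equation}
\end{corollary}
\begin{IEEEproof}
Achievability is Lemma~\ref{lem:ach}. For the converse, fix $K$ and keep only $K$ of the homogeneous receivers. The encoder uses its seed to simulate the other outputs, drawing them from their conditional law given the input and the $K$ retained outputs. The expected length, $\Pe$ and $\Ps$ do not increase. The proof of \eqref{eq:outer} in Section~\ref{sec:conv} allows the joint law of the retained outputs to depend on $N$. Hence \eqref{eq:outer} holds for every $K$, and we let $K\to\infty$.
\end{IEEEproof}

We say that $V$ is of \emph{erasure type} with parameter $\epsilon\in(0,1)$ if there are an output $y_0$ and inputs $x_0,x_1$ with the following properties: $V(y_0|x)\ge\epsilon$ for all $x$, equality holds for $x=x_1$, and $y_0$ is the only output common to $x_0$ and $x_1$. Erasure channels over any alphabet and Z-channels are examples. For such channels, $B=\infty$ and $\Gamma=\ln(1/\epsilon)$.

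\begin{theorem}\label{thm:erasure}
Let $K\ge2$ conditionally independent receivers have the same channel of erasure type, and put
\begin{equation}
\Lambda_K:=\begin{cases}-\ln\min\{\epsilon,\ \epsilon^2+(1-\epsilon)^2\},&K=2,\\ -\ln\epsilon,&K\ge3.\end{cases}
\end{equation}
For $0<R<C$ and $0\le S\le E$, the triple $(R,E,S)$ is achievable if and only if $S\le\Lambda_K(1-R/C)$.
\end{theorem}

Our last result concerns codes for which desynchronization must be rarer than a decoding error. Recall from~\cite{Gal68} the sphere-packing exponent $\Esp(R):=\sup_{\rho\ge0}\{E_0(\rho)-\rho R\}$, where
\begin{equation}
E_0(\rho):=\max_P\Big\{-\ln\sum_y\Big(\sum_xP(x)V(y|x)^{1/(1+\rho)}\Big)^{1+\rho}\Big\}.
\end{equation}
It equals the random coding exponent of $V$ above the critical rate $R_{\mathrm{cr}}$.

\begin{theorem}\label{thm:sp}
Consider a $(V,v)$-homogeneous DM-BC with $K\ge2$ receivers. Let $(R,E,S)$ be achievable with $0<R<C$, and suppose that $\theta:=\min\{1,S/\Gamma_K\}$ exceeds $1-R/C$. Then
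\begin{equation}
E\le\theta\,\Esp(R')\qquad\text{for all }\ 0\le R'<C-\frac{C-R}\theta. \label{eq:sp}
\end{equation}
Moreover, for every $S\ge\Gamma_K$ and $R_{\mathrm{cr}}<R<C$, the largest $E$ for which $(R,E,S)$ is achievable is $\Esp(R)$.
\end{theorem}

Theorems~\ref{thm:erasure} and~\ref{thm:sp} are proved in the appendices. We add some comments.
\begin{itemize}
\item The three terms of \eqref{eq:region} are the fractions of time spent on sending the message, on confirming it, and on announcing the end of the packet. For the binary symmetric channel with crossover probability $0.1$, we have $B\approx1.76$ and $\Gamma\approx0.51$. In the setting of Corollary~\ref{cor:many}, simultaneous stopping thus removes about $71\%$ of Burnashev's exponent at every rate.
\item Let $B<\infty$. Taking $Q=(V_x+V_{x'})/2$ in \eqref{eq:Gamma} shows that $\Gamma\le B/2$. For every homogeneous DM-BC with $K\ge2$, Lemmas~\ref{lem:freeze} and~\ref{lem:conv} give
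\begin{equation}
E\le B\Big(1-\frac RC\Big)-(B-\Gamma)\min\Big\{1-\frac RC,\frac S{\Gamma_K}\Big\}.
\end{equation}
So every $S>0$ causes a strict loss, already with two receivers.
\item Some assumption on the joint law is necessary. If $Y_1=\dots=Y_K$, then Burnashev's exponent is achievable with $\Ps=0$. By condition (P), any fixed positive amount of independent symmetric noise at the receivers removes this possibility.
\item For $K=2$ and $\epsilon>1/2$, Theorem~\ref{thm:erasure} gives $\Lambda_2>\Gamma$, and $\Lambda_2/\Gamma\to2$ as $\epsilon\to1$. Hence \eqref{eq:region} is not a converse for every fixed $K$, and the factor $2$ in \eqref{eq:GammaK} cannot be reduced.
\item We do not determine the exact region for fixed $K$ and general $V$, for general non-degraded receivers, or for $S>E$ beyond Theorem~\ref{thm:sp}. As in~\cite{Bur76,TT17}, all results concern the transmission of a single message.
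\end{itemize}

\section{Achievability Proof of Theorem~\ref{thm:main}}\label{sec:ach}
A \emph{round} is a feedback scheme of fixed length. At its end, each receiver uses its own outputs either to reject, or to accept and name a message.

\begin{lemma}\label{lem:round}
Consider a round of length $L$. Suppose that, for every message, some receiver rejects with probability at most $\varepsilon_{\mathrm r}<1$, some receiver accepts a wrong message with probability at most $\varepsilon_{\mathrm e}$, and some receivers accept while others reject with probability at most $\varepsilon_{\mathrm s}$. Then there is a code with
\begin{equation}
\bbE\Big[\max_j\tau_j\Big]\le\frac L{1-\varepsilon_{\mathrm r}},\qquad
\Pe\le\frac{\varepsilon_{\mathrm e}}{1-\varepsilon_{\mathrm r}},\qquad
\Ps\le\frac{\varepsilon_{\mathrm s}}{1-\varepsilon_{\mathrm r}}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Repeat the round with the same message. Each receiver stops at the end of the first round that it accepts. The encoder treats all receivers as present in every round, so the rounds are i.i.d.\ given the message. Round $i$ can contribute to the length or to either bad event only if no earlier round was accepted by everybody. This has probability at most $\varepsilon_{\mathrm r}^{i-1}$. Summing over $i$ gives the three bounds.
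\end{IEEEproof}

\begin{lemma}\label{lem:ach}
Let the $N$-th DM-BC have $K=e^{o(N)}$ receivers, and let $V$ be a stochastically degraded version of each marginal channel. If $0<R<C$, $0\le S\le E$ and \eqref{eq:region} holds, then $(R,E,S)$ is achievable.
\end{lemma}
\begin{IEEEproof}
The achievable set is closed, so after lowering $R$ we may assume that \eqref{eq:region} is strict. Choose $\alpha_1,\alpha_2,\alpha_3>0$, with sum less than one, such that
\begin{equation}
\alpha_1C>R,\qquad \alpha_2B>E-S,\qquad \alpha_3\Gamma>S.
\end{equation}
Put $n_i=\lceil\alpha_iN\rceil$. Let the pair $(x_{\mathrm c},x_{\mathrm e})$ attain $B$, and let $(x_{\mathrm s},x_{\mathrm w})$ attain $\Gamma$. Suppose first that every marginal equals $V$. A round has three phases, of lengths $n_1,n_2,n_3$. The bounds below hold for some $\delta>0$ and all large $N$.

\emph{Message phase.} The encoder uses a block code with $2\lceil e^{RN}\rceil$ messages and maximal error probability at most $e^{-\delta N}$ on $V$~\cite[Sec.~5.6]{Gal68}. Each receiver forms a tentative decision, which the encoder knows through the feedback.

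\emph{Confirmation phase.} The encoder repeats $x_{\mathrm c}$ if all tentative decisions are correct, and $x_{\mathrm e}$ otherwise. A receiver \emph{passes} if the type of its outputs lies in a small fixed neighbourhood of $V_{x_{\mathrm c}}$. Under $x_{\mathrm c}$ it fails with probability at most $e^{-\delta N}$. Under $x_{\mathrm e}$ it passes with probability at most $e^{-(E-S)N}$. Both bounds follow from the method of types. The second uses the lower semicontinuity of $D(\cdot\|V_{x_{\mathrm e}})$, and so covers $B=\infty$ as well.

\emph{Termination phase.} The encoder repeats $x_{\mathrm s}$ (``stop'') if all tentative decisions are correct and all receivers have passed. Otherwise it repeats $x_{\mathrm w}$ (``wait''). A receiver whose outputs have type $Q$ reads ``stop'' if $D(Q\|V_{x_{\mathrm s}})<D(Q\|V_{x_{\mathrm w}})$, and ``wait'' otherwise. If it misreads the input $x$, then $D(Q\|V_x)\ge\Gamma$ by \eqref{eq:Gamma}. A misreading therefore has probability at most $(n_3+1)^{|\calY|}e^{-n_3\Gamma}\le e^{-(S+\delta)N}$.

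A receiver accepts its tentative decision if it has passed and reads ``stop''. Unless somebody misreads the termination phase, everybody accepts when $x_{\mathrm s}$ is sent and everybody rejects when $x_{\mathrm w}$ is sent. If a receiver has a wrong tentative decision, then $x_{\mathrm e}$ and $x_{\mathrm w}$ are sent, and it accepts only if both of its tests err. Since the channel is memoryless, the union bound allows us to take
\begin{equation}
\varepsilon_{\mathrm r}=3Ke^{-\delta N},\qquad \varepsilon_{\mathrm e}=Ke^{-EN},\qquad \varepsilon_{\mathrm s}=Ke^{-SN}. \label{eq:eps}
\end{equation}

In the general case, each receiver first degrades its outputs to $V$, using auxiliary randomness that the encoder also knows. The bounds \eqref{eq:eps} then hold on average over this randomness. Divide each of the three probabilities by its bound and add the results. For some value of the randomness, this sum is at most $3$ on average over the messages, and hence at most $6$ for half of the messages. Fix that value and keep that half. This gives a deterministic round that satisfies \eqref{eq:eps} up to a factor $6$.

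Lemma~\ref{lem:round} completes the proof, because $\varepsilon_{\mathrm r}\to0$ and $\alpha_1+\alpha_2+\alpha_3<1$.
\end{IEEEproof}

The first two phases are those of~\cite{YI79,TT17}. The third phase tells every receiver whether all confirmation tests were passed. It also contributes $S$ to the error exponent, which explains the term $E-S$ in \eqref{eq:region}.

\section{Converse Proof of Theorem~\ref{thm:main}}\label{sec:conv}
We first show that a code with small $\Ps$ must settle long in advance whether it stops by a given time (Lemmas~\ref{lem:two}--\ref{lem:freeze}). Once this is settled, we can add noise at one receiver without preventing it from stopping (Lemma~\ref{lem:stop}). Such noise confuses two messages at a cost of $\Gamma$ per channel use instead of $B$ (Lemma~\ref{lem:conv}).

In this section the DM-BC is $(V,v)$-homogeneous and $K\ge2$ is fixed. Constants may depend on $V$, $v$, $K$, the choice between (I) and (P), and auxiliary parameters. They do not depend on the code, on the time horizon, or on any other feature of $\bV$. The joint law may therefore vary with $N$.

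Fix a code and a horizon $n$, and put $F_j:=\bone\{\tau_j\le n\}$. We regard $F_j$ as a function on all of $\calY^n$. There are only finitely many deterministic encoders for the first $n$ channel uses, so we may treat the seed as finite-valued.

A \emph{state} at time $t\le n$ is any tuple $h=(w,u,\by_1,\dots,\by_t)$. It determines the next input $x(h)$. Its \emph{successors} are the states $(h,\by)$ with $\bV(\by|x(h))>0$. A \emph{true run} moves from state to state according to $\bV$, and $\bbP_h$ is its law when it starts at $h$. Unless a starting point is specified, it starts at time $0$ from $(W,U)$. Define
\begin{equation}
g(h):=\bbP_h(F_1=1),\qquad \pi(h):=\bbP_h(F_1,\dots,F_K\text{ are not all equal}).
\end{equation}
Along a true run $(H_t)$, both $g(H_t)$ and $\pi(H_t)$ are martingales. For the run that starts from $(W,U)$, we have $\bbE\,\pi(H_t)\le\Ps$.

A \emph{perturbed run} from time $t_0$ is a process of states, adapted to some filtration, in which $\bY_t$ has a conditional law $\nu_t\ll\bV(\cdot|x(H_{t-1}))$ given the past. We write $\tP$ and $\tE$ for its probabilities and expectations, and put
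\begin{equation}
L_t:=\prod_{t_0<i\le t}\frac{\nu_i(\bY_i)}{\bV(\bY_i|x(H_{i-1}))}.
\end{equation}
To \emph{steer receiver $j$ to $Q$}, where $Q\ll V_x$ and $x$ is the current input, means to draw $Y_j$ from $Q$ and then the other outputs from their true conditional law given $(x,Y_j)$. The corresponding factor of $L_t$ is $Q(Y_j)/V_x(Y_j)$.

\begin{lemma}\label{lem:com}
Consider a perturbed run and a true run with the same law at time $t_0$. For every function $\phi\ge0$ and every set $\calA$ of states at time $t$,
\begin{align}
\tE[\phi(H_t)/L_t]&\le\bbE\,\phi(H_t),\label{eq:com1}\\
\tP(H_t\in\calA,\ L_t\le e^\lambda)&\le e^\lambda\,\bbP(H_t\in\calA).\label{eq:com2}
\end{align}
Suppose in addition that the runs start at $h$, that $p,q>1$ satisfy $1/p+1/q=1$, and that $D_q(\nu_i\|\bV(\cdot|x(H_{i-1})))\le\gamma$ at every step. Then
\begin{equation}
\tE\big[\pi(H_t)^{1/p}\big]\le e^{\gamma(t-t_0)/p}\,\pi(h)^{1/p}.\label{eq:com3}
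\end{equation}
\end{lemma}
\begin{IEEEproof}
Given the past, the expectation of $\phi(H_t)L_{t-1}/L_t$ is the sum of $\bV(\by|x(H_{t-1}))\phi(H_{t-1},\by)$ over the support of $\nu_t$. This is at most the true conditional expectation of $\phi(H_t)$. Backward induction gives \eqref{eq:com1}, and \eqref{eq:com2} follows by taking $\phi=\bone_{\calA}$. H\"older's inequality gives
\[
\tE\big[\pi(H_t)^{1/p}\big]\le\big(\tE[\pi(H_t)/L_t]\big)^{1/p}\big(\tE[L_t^{q-1}]\big)^{1/q}.
\]
The two expectations on the right are at most $\pi(h)$ and $e^{(q-1)\gamma(t-t_0)}$, respectively.
\end{IEEEproof}

\begin{definition}\label{def:freeze}
A number $\Lambda>0$ is a \emph{freezing rate} if there is a constant $c>0$ with the following property. For every code and all $t\le n$, there is a $\{0,1\}$-valued function $d$ on the states at time $t$ such that every chain of successors $h_t,\dots,h_n$ satisfying
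\begin{equation}
\pi(h_i)\le c\,e^{-\Lambda(n-i)},\qquad t\le i\le n, \label{eq:safe}
\end{equation}
ends with $F_1=d(h_t)$.
\end{definition}

In words, as long as disagreement stays unlikely in the sense of \eqref{eq:safe}, the outputs after time $t$ have no influence on whether receiver 1 stops by time $n$.

To find freezing rates, fix $p\ge2$, and put $q:=p/(p-1)$ and $r(h):=\pi(h)^{1/p}$. Two states at the same time are \emph{linked by receiver $j$} if they contain the same output sequence for receiver $j$. They are \emph{linked} if some receiver links them. Let $A_t$ be the smallest nonnegative constant such that
\begin{equation}
|g(h)-g(h')|\le A_t\big(r(h)+r(h')\big)\quad\text{for all linked $h,h'$ at time $t$},\label{eq:link}
\end{equation}
with $A_t=\infty$ if there is none. We have $A_n\le1$. Indeed, $r$ is $0$ or $1$ at time $n$. If it vanishes at two states linked by $j$, then $F_1=F_j$ at both states, so $F_1$ has the same value at both.

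Let $\gamma_p:=\max_{x,x'}D_q(Q_{xx'}\|V_x)$. The function $\ln(Q_{xx'}/V_x)$ is bounded on the support of $Q_{xx'}$, is at most $\ln(1/v)$, and has mean at most $\Gamma$ under $Q_{xx'}$. Hoeffding's lemma therefore gives a constant $b_0=b_0(V)$ such that
\begin{equation}
0\le\gamma_p\le\min\Big\{\ln\frac1v,\ \Gamma+\frac{b_0}{p-1}\Big\}.\label{eq:gammap}
\end{equation}

\begin{lemma}\label{lem:two}
Under (I), for all $m\ge0$ with $t+m\le n$,
\begin{equation}
A_t\le(2m+1)\,e^{2m\gamma_p/p}A_{t+m}.\label{eq:cone}
\end{equation}
Under (P), $A_t\le v^{-K(n-t)/p}$. In particular, $A_t$ is always finite.
\end{lemma}
\begin{IEEEproof}
Let $h$ and $h'$ be linked by $j$.

Assume (I), and choose a receiver $j'\ne j$. We couple a family of runs indexed by $i\in\mathbb Z$. Run $i$ starts at $h$ if $i\le0$, and at $h'$ if $i\ge1$. Assign to the pair $\{i,i+1\}$ the receiver $j$ if $i$ is even, and $j'$ if $i$ is odd. Initially, each pair is linked by its assigned receiver.

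At each step, draw $K$ independent uniform variables, one for each receiver, and use them in all runs. Let $x_i$ be the current input of run $i$, and fix an order on $\calY$. In run $i$, the output of receiver $k$ is the quantile, at the $k$-th uniform variable, of the following distribution. If $k$ is assigned to the pair $\{i,i'\}$, where $i'=i\pm1$, the distribution is $Q_{x_ix_{i'}}$. Otherwise it is $V_{x_i}$. This construction has three properties.
\begin{enumerate}
\item Since $Q_{xx'}=Q_{x'x}$, each pair remains linked by its assigned receiver.
\item In each run, the conditional law of the output vector is a product in which at most two factors differ from the true ones. Thus \eqref{eq:com3} applies with $\gamma=2\gamma_p$.
\item During the first $\ell$ steps, the runs $i\le-\ell$ coincide and are true runs. The same holds for the runs $i\ge\ell+1$. This follows by induction on $\ell$, because a run whose two neighbours have its own input $x$ uses $Q_{xx}=V_x$.
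\end{enumerate}
Let $H^{(i)}$ be the state of run $i$ after $m$ steps. By the third property, $g(h)=\tE\,g(H^{(-m)})$ and $g(h')=\tE\,g(H^{(m+1)})$. By the first two,
\begin{align}
|g(h)-g(h')|&\le A_{t+m}\sum_{i=-m}^m\tE\big[r(H^{(i)})+r(H^{(i+1)})\big]\\
&\le(2m+1)e^{2m\gamma_p/p}A_{t+m}\big(r(h)+r(h')\big).
\end{align}

Now assume (P). Every continuation of a state at time $t$ has probability at least $v^{K(n-t)}$. If $\pi(h)$ or $\pi(h')$ is positive, then $r(h)+r(h')\ge v^{K(n-t)/p}$, and the claimed bound holds for this pair. Suppose that $\pi(h)=\pi(h')=0$. Then $F_1=\dots=F_K$ on all continuations of $h$. The outputs of receivers 1 and 2 can be varied separately, so this common value is constant. The same is true for $h'$. The two constants agree because receiver $j$ links the states. Hence $g(h)=g(h')$.
\end{IEEEproof}

The chain in this proof perturbs two receivers in each run, which leads to the constant $2\Gamma$. With many receivers it is enough to perturb one, because over a short block some other receiver links two runs by coincidence.

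\begin{lemma}\label{lem:many}
There is a number $K_0=K_0(v)$ such that, for $K\ge K_0$, the integer $m:=\lfloor\ln K/(4\ln(1/v))\rfloor$ is positive and
\begin{equation}
A_t\le7\,e^{m\gamma_p/p}A_{t+m}\qquad\text{for all $p\ge2$ and $t\le n-m$}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Write $A=A_{t+m}$ and $\beta=e^{m\gamma_p/p}\ge1$, and note that $v^m\ge K^{-1/4}$. Let $h$ and $h'$ be linked by $j$. Run the code for $m$ steps from both states. At each step, with current inputs $x$ and $x'$, steer receiver $j$ to $Q_{xx'}$ in both runs, using the same sample. The final states $H$ and $H'$ are linked, so \eqref{eq:link} and \eqref{eq:com3} give
\begin{equation}
\big|\tE\,g(H)-\tE\,g(H')\big|\le A\beta\big(r(h)+r(h')\big).
\end{equation}
By symmetry, it remains to prove that
\begin{equation}
\big|\tE\,g(H)-g(h)\big|\le6A\beta\,r(h).\label{eq:goal}
\end{equation}
On the same probability space, let $G_0=h,G_1,\dots,G_m=G$ be an independent true run. Then $\tE\,g(G)=g(h)$ and $\|r(G_i)\|_p=r(h)$ for every $i$. In particular, $\tE\,r(G)\le r(h)$.

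\emph{Case (P).} Fix two states $a$ and $b$ at time $t+m$ that extend $h$. Reveal the $Km$ new symbols of $G$ one at a time, in chronological order. Each agrees with the corresponding symbol of $a$ with conditional probability at least $v$. The indicators of agreement thus dominate i.i.d.\ Bernoulli$(v)$ variables. Hence $G$ fails to be linked to $a$ with probability at most $(1-v^m)^K\le\exp(-K^{3/4})$, and the same holds for $b$. For large $K$, therefore, $G$ is linked to both with probability at least $1/2$. Applying \eqref{eq:link} twice and averaging over this event, we obtain
\begin{equation}
|g(a)-g(b)|\le A\big(r(a)+r(b)+4r(h)\big).
\end{equation}
Now average $a$ over the law of $H$, and $b$ over the law of $G$. The left side of \eqref{eq:goal} is then at most $A(\beta+5)r(h)$, as required.

\emph{Case (I).} The channel may now have zeros, so we compare $G$ with $H$ directly. Let $\calN$ be the event that they are not linked. Any two inputs have a common output. So at each step, each receiver $k\ne j$ has the same output in the two runs with conditional probability at least $v^2$, independently over $k$. As before,
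\begin{equation}
\tP(\calN)\le(1-v^{2m})^{K-1}\le\exp\big(-(K-1)/\sqrt K\big).\label{eq:nolink}
\end{equation}
Outside $\calN$ we use \eqref{eq:link}, and on $\calN$ we use H\"older's inequality with $q\le2$. This gives
\begin{equation}
\big|\tE\,g(H)-g(h)\big|\le A(\beta+1)r(h)+\tP(\calN)^{1/2}\,\|g(H)-g(G)\|_p.\label{eq:split}
\end{equation}
Since $r(h)$ may be exponentially small in $n$, we must bound the last norm by a multiple of $r(h)$.

Put $\Delta:=\|g(G)-g(h)\|_p$. The run that ends in $H$ has $L_{t+m}\le v^{-m}$, so \eqref{eq:com1} gives $\|g(H)-g(h)\|_p\le v^{-m/p}\Delta$. To bound $\Delta$, let $G_i'$ be a conditionally independent copy of $G_i$ given $G_{i-1}$. Let $G_i''$ take the last output of receiver 1 from $G_i$ and all other outputs from $G_i'$. By (I), the three states have the same law. Moreover, $G_i''$ is linked to $G_i$ by receiver 1 and to $G_i'$ by receiver 2. Jensen's inequality and \eqref{eq:link} yield
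\begin{equation}
\|g(G_i)-g(G_{i-1})\|_p\le\|g(G_i)-g(G_i')\|_p\le4A_{t+i}\,r(h).
\end{equation}
By \eqref{eq:gammap} and \eqref{eq:cone}, $A_{t+i}\le(2m+1)v^{-2m/p}A$. Summing over $i$, we find $\Delta\le4m(2m+1)v^{-2m/p}A\,r(h)$. Since $v^{-3m/p}\le K^{3/8}$, the last term of \eqref{eq:split} is at most
\begin{equation}
8m(2m+1)K^{3/8}\exp\Big(-\frac{K-1}{2\sqrt K}\Big)A\,r(h).
\end{equation}
For $K\ge K_0(v)$ this is at most $A\,r(h)$, and \eqref{eq:goal} follows.
\end{IEEEproof}

\begin{lemma}\label{lem:freeze}
For a suitable $\kappa(V,v)$ in \eqref{eq:GammaK}, every $\Lambda>\Gamma_K$ is a freezing rate.
\end{lemma}
\begin{IEEEproof}
Suppose that there are constants $p\ge2$, $c_0$ and $\Lambda_0\ge0$ such that
\begin{equation}
A_t^p\le c_0\,e^{\Lambda_0(n-t)}\quad\text{for all codes and all }t\le n.\label{eq:growth}
\end{equation}
We claim that every $\Lambda>\Lambda_0$ is a freezing rate. Let $a$ and $b$ be successors of a state $h$ at time $i$. Combine the output of receiver 1 in $a$ with the other outputs in $b$. Under either (I) or (P), this gives a successor of $h$ that is linked to both $a$ and $b$. At every successor, $\pi$ is at most $v^{-K}\pi(h)$. Hence
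\[
|g(a)-g(b)|\le4A_{i+1}v^{-K/p}r(h).
\]
As $g(h)$ is an average of the values $g(b)$, the same bound holds for $|g(a)-g(h)|$. Along a chain satisfying \eqref{eq:safe}, we therefore have
\begin{equation}
|F_1-g(h_t)|=|g(h_n)-g(h_t)|\le4\,(v^{-K}c_0c)^{1/p}\sum_{k\ge1}e^{-(\Lambda-\Lambda_0)k/p}.
\end{equation}
For small $c$ the right side is less than $1/2$. The claim follows with $d:=\bone\{g>1/2\}$.

Under (I), use \eqref{eq:cone} with $m=n-t$. This gives \eqref{eq:growth} for every $\Lambda_0>2\gamma_p$. Taking $p$ large in \eqref{eq:gammap}, we see that every $\Lambda>2\Gamma$ is a freezing rate. Under (P), Lemma~\ref{lem:two} gives \eqref{eq:growth} with $\Lambda_0=K\ln(1/v)$.

For $K\ge K_0$, iterate Lemma~\ref{lem:many} with $p=1+\sqrt m$, and use Lemma~\ref{lem:two} for the remaining fewer than $m$ steps. This gives \eqref{eq:growth} with
\begin{equation}
\Lambda_0=\gamma_p+\frac{p\ln7}m\le\Gamma+\frac{b_0+2\ln7}{\sqrt m}.
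\end{equation}
Since $m\ge\ln K/(8\ln(1/v))$, this is at most $\Gamma+\kappa/\sqrt{\ln K}$ for some $\kappa(V,v)$. By the previous paragraph, we can enlarge $\kappa$ to cover the finitely many values $2\le K<K_0$.
\end{IEEEproof}

From now on, consider a sequence of codes that achieves $(R,E,S)$, where $0<R<C$. Fix $\eta\in(0,R/C)$, and take the horizon $n:=\lceil(1+\eta)N\rceil$. Markov's inequality gives
\begin{equation}
\bbP(F_1=1)\ge\sigma:=\frac\eta{1+\eta}.\label{eq:markov}
\end{equation}

\begin{lemma}\label{lem:stop}
Let $\Lambda$ be a freezing rate, let $\theta=0$ or $0<\theta<S/\Lambda$, and let $s=s_N$ be a time with $n-\theta N\le s\le n$. Consider a perturbed run that starts from the true law at a time $t_0\le s$, follows the true channel up to time $s$, and satisfies
\begin{equation}
\max_{s\le t\le n}\big\{\ln L_t-\Lambda(t-s)\big\}\lesssim0.\label{eq:budget}
\end{equation}
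Then $\tP(F_1=1)\ge\sigma-o(1)$.
\end{lemma}
\begin{IEEEproof}
For $\theta=0$ this is \eqref{eq:markov}. Otherwise choose $\delta>0$ with $\Lambda\theta+\delta<S$. In the true run, \eqref{eq:safe} fails at time $t$ with probability at most $c^{-1}e^{\Lambda(n-t)}\Ps$, by Markov's inequality. Apply \eqref{eq:com2} with $\lambda=\Lambda(t-s)+\delta N$, and sum over $t$. By \eqref{eq:budget}, the perturbed run violates \eqref{eq:safe} somewhere in $[s,n]$ with probability at most
\begin{equation}
o(1)+(n+1)\,c^{-1}e^{(\Lambda\theta+\delta)N}\Ps=o(1).
\end{equation}
Hence $F_1=d(H_s)$ with probability tending to one, where $d$ is the function of Definition~\ref{def:freeze} for time $s$. The same holds for the true run, which has $L_t=1$. The state $H_s$ has the same law in both runs, so $\tP(F_1=1)=\bbP(F_1=1)+o(1)$.
\end{IEEEproof}

We also need the usual strong converse argument, in the following form.

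\begin{lemma}\label{lem:guess}
Let a run be generated from time $0$ to time $t$ in consecutive blocks of fixed lengths. In block $i$, which starts at a state $h$, the outputs of receiver 1 are drawn from a law $\nu_{i,h}$. The other outputs are then drawn from some conditional law. Let $Q_i$ be fixed distributions of full support, and let $Z$ be the product of the ratios $\nu_{i,h}/Q_i$, evaluated at the outputs of receiver 1. Then any guess of $W$ from $Y_1^t$, possibly randomized, is correct with probability at most $\tP(Z>e^\lambda)+e^\lambda/M$, for every $\lambda$.
\end{lemma}
\begin{IEEEproof}
Replace each $\nu_{i,h}$ by $Q_i$, and keep the conditional laws of the other outputs, extending them arbitrarily where they are undefined. In the new experiment, $Y_1^t$ is independent of $W$, so the guess is correct with probability at most $1/M$. The likelihood ratio of the original experiment to the new one is $Z$.
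\end{IEEEproof}

Let $Q^*$ be the capacity-achieving output distribution of $V$. It has full support, and $D(V_x\|Q^*)\le C$ for all $x$~\cite[Thm.~4.5.1]{Gal68}.

\begin{lemma}\label{lem:conv}
Let $\Lambda\ge\Gamma$ be a freezing rate, let $(R,E,S)$ be achievable with $0<R<C$, and put $T:=1-R/C$.
\begin{itemize}
\item[(a)] If $S>\Lambda T$, then $E\le\Gamma T$.
\item[(b)] If $S\le\Lambda T$ and $B<\infty$, then $E\le B(T-S/\Lambda)+\Gamma S/\Lambda$.
\item[(c)] If $S\le E$, then $R/C+(E-S)/B+S/\Lambda\le1$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Let $\theta$ be as in Lemma~\ref{lem:stop}, and put
\begin{equation}
t_0:=\lfloor(R/C-\eta)N\rfloor,\qquad s:=\max\{t_0,\ n-\lfloor\theta N\rfloor\}.
\end{equation}
Then $n-t_0=(T+2\eta)N+O(1)$. In case (a) we take $\eta$ small and $T+2\eta<\theta<S/\Lambda$, so that $s=t_0$ for large $N$.

Draw $H_{t_0}$ from the true law. Let $H'_{t_0}$ be a conditionally independent copy of it given $Y_1^{t_0}$. Both states have the true law, and they are linked by receiver 1. Call their messages $W$ and $W'$. Then $W'$ is a randomized guess of $W$ from $Y_1^{t_0}$. Apply Lemma~\ref{lem:guess} with blocks of length one and $Q_i=Q^*$. The law of large numbers gives $\ln Z\lesssim Ct_0\le(R-\eta C)N$, and therefore
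\begin{equation}
\tP(W=W')\to0.\label{eq:diff}
\end{equation}

We continue both runs, giving receiver 1 the same output in both at every step. Let $x$ and $x'$ be the current inputs of the first and the second run. For $t_0<t\le s$, steer receiver 1 to $V_x$. This stage is present only in case (b), where $B<\infty$ ensures that $V_x\ll V_{x'}$. For $s<t\le n$, steer receiver 1 to $Q_{xx'}$.

The first run follows the true channel up to time $s$. Afterwards, the increments of its log-likelihood ratio are bounded and have conditional means at most $\Gamma\le\Lambda$. It therefore satisfies \eqref{eq:budget}, and Lemma~\ref{lem:stop} gives $\tP(F_1=1)\ge\sigma-o(1)$. Receiver 1 behaves identically in the two runs, so \eqref{eq:diff} yields
\begin{equation}
\tP(F_1=1,\hat W_1\ne W)+\tP(F_1=1,\hat W_1\ne W')\ge\sigma-o(1).\label{eq:twoerr}
\end{equation}
By the law of large numbers, both runs satisfy $\ln L_n\lesssim B(s-t_0)+\Gamma(n-s)$, where the first term is absent if $s=t_0$. Apply \eqref{eq:com2} to the first run for the first term of \eqref{eq:twoerr}, and to the second run for the second term. For every $\delta>0$ we obtain
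\begin{equation}
\sigma-o(1)\le2\exp\big\{B(s-t_0)+\Gamma(n-s)+\delta N\big\}\,\Pe.
\end{equation}
In case (a), this gives $E\le\Gamma(T+2\eta)$. In case (b), it gives $E\le B(T+2\eta-\theta)+\Gamma\theta$. Letting $\eta\to0$, and in case (b) also $\theta\to S/\Lambda$, proves (a) and (b).

Finally, suppose that $S\le E$. Then $S>\Lambda T$ is impossible, since (a) would give $E\le\Gamma T<S$. So $S\le\Lambda T$, which is (c) when $B=\infty$. When $B<\infty$, part (b) and $\Gamma\le\Lambda$ give $E-S\le B(T-S/\Lambda)$, which is again (c).
\end{IEEEproof}

By Lemma~\ref{lem:freeze}, we may let $\Lambda\downarrow\Gamma_K$ in Lemma~\ref{lem:conv}(c). This proves \eqref{eq:outer} and completes the proof of Theorem~\ref{thm:main}.

For $S=0$, the last proof is simply a change-of-measure proof of Burnashev's bound. The departure from~\cite{Bur76,BNRT09,TT17} lies in the interval $(s,n]$. A lone receiver that sees ambiguous outputs there can wait for more. One of several receivers cannot do so unless the others wait too, and Lemma~\ref{lem:freeze} shows that the encoder has no time left to arrange this.

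\appendices

\section{Proof of Theorem~\ref{thm:erasure}}
\emph{Achievability.} If $\Lambda_K=\ln(1/\epsilon)=\Gamma$, the claim is Lemma~\ref{lem:ach} with $B=\infty$. It remains to treat $K=2$ with $e^{-\Lambda_2}=\epsilon^2+(1-\epsilon)^2$. Call an output $y\ne y_0$ with $V(y|x_1)>0$ a \emph{pulse}. A pulse has probability $1-\epsilon$ under $x_1$ and probability zero under $x_0$.

We may assume that $R/C+S/\Lambda_2<1$. Choose $\alpha_1>R/C$ and $\alpha_3>S/\Lambda_2$ with $\alpha_1+\alpha_3<1$. A round begins with the message phase of Lemma~\ref{lem:ach}. For the next $\lceil\sqrt N\rceil$ steps, the encoder sends $x_1$ if both tentative decisions are correct, and $x_0$ otherwise. Each receiver sets a flag to $1$ if it sees a pulse during these steps, and to $0$ otherwise. In each of the last $\lceil\alpha_3N\rceil$ steps, the encoder sends $x_1$ if the flags currently differ, and $x_0$ if they agree. A receiver that sees a pulse flips its flag. At the end, a receiver accepts if its flag is $1$.

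If a tentative decision is wrong, no pulse occurs after the message phase, so $\varepsilon_{\mathrm e}=0$. Equal flags remain equal, so $\varepsilon_{\mathrm r}\to0$. Unequal flags remain unequal after a step only if both receivers see a pulse or neither does. This has probability $e^{-\Lambda_2}$, so $\varepsilon_{\mathrm s}\le e^{-SN}$. Lemma~\ref{lem:round} now gives the claim.

\emph{Converse.} Let $v$ be the smallest positive entry of $V$. Since $\Lambda_K\ge\Gamma$, by Lemma~\ref{lem:conv}(c) it suffices to show that $\Lambda_K$ is a freezing rate. For a state $h$, let $d_j(h)$ be the value of $F_j$ when the outputs of receiver $j$ are completed by $y_0,\dots,y_0$. Call $h$ \emph{mixed} if $d_1(h),\dots,d_K(h)$ are not all equal.

Let $h$ be a mixed state at a time before $n$, and let $J=\{j:d_j(h)=1\}$. In the next step, the values $d_j$ change independently, with some probabilities $z_j$. The output $y_0$ causes no change, so $0\le z_j\le1-\epsilon$. The next state is not mixed with probability
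\begin{equation}
\prod_{j\in J}z_j\prod_{j\notin J}(1-z_j)+\prod_{j\in J}(1-z_j)\prod_{j\notin J}z_j.\label{eq:merge}
\end{equation}
This expression is affine in each $z_j$, so it is maximized at a point where every $z_j$ is $0$ or $1-\epsilon$. If some $z_j$ is $0$, one term vanishes and the other is at most $1-\epsilon$. Otherwise, with $k=|J|$, the value is
\[
(1-\epsilon)^k\epsilon^{K-k}+\epsilon^k(1-\epsilon)^{K-k}.
\]
For $K=2$ this equals $2\epsilon(1-\epsilon)$. For $K\ge3$ it is at most $(1-\epsilon)^2\epsilon+\epsilon^2(1-\epsilon)\le1-\epsilon$. In all cases, \eqref{eq:merge} is at most $1-e^{-\Lambda_K}$. At time $n$ we have $d_j=F_j$, and so
\begin{equation}
\pi(h)\ge e^{-\Lambda_K(n-t)}\quad\text{for every mixed state $h$ at time $t$}.\label{eq:mixed}
\end{equation}

Take $c=v^K/2$, and consider a chain that satisfies \eqref{eq:safe} with $\Lambda=\Lambda_K$. Every successor has probability at least $v^K$. By \eqref{eq:mixed}, neither $h_i$ nor any of its successors is mixed. If $d_1(h_{i+1})\ne d_1(h_i)$, we could form a mixed successor of $h_i$ by giving receiver 1 its output in $h_{i+1}$ and all other receivers the output $y_0$. Hence $d_1$ is constant along the chain, and $F_1=d_1(h_n)=d_1(h_t)$.\hfill\IEEEQED

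\section{Proof of Theorem~\ref{thm:sp}}
We use Augustin's ideas of subblocks and of an averaged output distribution, as developed by Nakibo\u glu~\cite{Nak19}. Fix a block length $\ell$, and put $\zeta:=|\calY|\ln(\ell+1)$. Let $\bar Q$ be the law on $\calY^\ell$ obtained by choosing a type uniformly and then a sequence of that type uniformly. Then $\bar Q\ge e^{-\zeta}Q^{\otimes\ell}$ for every distribution $Q$ on $\calY$.

\begin{lemma}\label{lem:tilt}
Let $\mu$ be the law of the next $\ell$ outputs of receiver 1 in a true run from some state. If $\Esp(R')<\infty$, there is a law $\nu\ll\mu$ with
\begin{equation}
D(\nu\|\mu)\le\ell\Esp(R'),\qquad D(\nu\|\bar Q)\le\ell R'+\zeta.\label{eq:tilt}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\rho\ge0$ and $\alpha=1/(1+\rho)$. The optimality conditions for $E_0(\rho)$~\cite[Thm.~5.6.5]{Gal68} provide a distribution $Q_\rho$ such that
\begin{equation}
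\sum_yV(y|x)^\alpha Q_\rho(y)^{1-\alpha}\ge e^{-\alpha E_0(\rho)}\quad\text{for all }x.
\end{equation}
By concavity, the same inequality holds with any mixture of rows in place of $V_x$. Each one-step conditional law of $\mu$ is such a mixture. Summing over the last symbol first, we obtain
\[
\sum_{y^\ell}\mu(y^\ell)^\alpha\,Q_\rho^{\otimes\ell}(y^\ell)^{1-\alpha}\ge e^{-\alpha\ell E_0(\rho)}.
\]
Consequently,
\begin{equation}
\min_{\nu\ll\mu}\big\{D(\nu\|\mu)+\rho D(\nu\|\bar Q)\big\}
=-\frac1\alpha\ln\sum_{y^\ell}\mu(y^\ell)^\alpha\bar Q(y^\ell)^{1-\alpha}\le\ell E_0(\rho)+\rho\zeta.
\end{equation}
The function $D(\nu\|\mu)+\rho\,[D(\nu\|\bar Q)-\ell R'-\zeta]$ is continuous and convex in $\nu$ on a compact convex set, and affine in $\rho$. By the minimax theorem, there is a $\nu$ for which its supremum over $\rho\ge0$ is at most $\ell\Esp(R')$. Taking $\rho=0$ and $\rho\to\infty$ gives \eqref{eq:tilt}.
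\end{IEEEproof}

Let $R'$ be as in \eqref{eq:sp}, so that $(1-\theta)C+\theta R'<R$. Choose $\theta'\in(1-R/C,\theta)$ close to $\theta$, then $\eta$ small and $\ell$ large, so that
\begin{equation}
(1+\eta-\theta')C+\theta'(R'+\zeta/\ell)<R.\label{eq:short}
\end{equation}
Since $\theta'<S/\Gamma_K$, Lemma~\ref{lem:freeze} provides a freezing rate $\Lambda>\Gamma_K$ with $\Lambda\theta'<S$. Lemma~\ref{lem:conv}(a) gives $E\le\Gamma(1-R/C)\le\theta\Gamma$. We may therefore assume that $\Esp(R')\le\Gamma$.

Let $s=n-\ell\lfloor\theta'N/\ell\rfloor$. Follow the true channel up to time $s$, and divide the remaining time into blocks of length $\ell$. In a block that starts at a state $h$, let $\mu_h$ be the true law of the outputs of receiver 1. Draw these outputs instead from the law $\nu_h$ given by Lemma~\ref{lem:tilt}. Then draw the other outputs of the block from their true conditional law. This defines a perturbed run.

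Each block multiplies $L_t$ by $\nu_h/\mu_h$. The positive values of $\mu_h$ are at least $v^{K\ell}$. So the logarithms of these factors have uniformly bounded conditional second moments, and within a block $L_t$ exceeds its initial value by a factor of at most $v^{-K\ell}$. By \eqref{eq:tilt} and the law of large numbers, the run satisfies \eqref{eq:budget} and
\begin{equation}
\ln L_n\lesssim\theta'N\Esp(R').\label{eq:spcost}
\end{equation}
Lemma~\ref{lem:stop}, applied with $\theta'$, gives $\tP(F_1=1)\ge\sigma-o(1)$.

Now apply Lemma~\ref{lem:guess}, with $Q^*$ for each of the first $s$ symbols and $\bar Q$ for each later block. By \eqref{eq:tilt} and the law of large numbers, $\ln Z\lesssim sC+(n-s)(R'+\zeta/\ell)$. In view of \eqref{eq:short}, it follows that $\tP(F_1=1,\hat W_1=W)\to0$. Thus
\[
\tP(F_1=1,\hat W_1\ne W)\ge\sigma-o(1).
\]
Together with \eqref{eq:com2} and \eqref{eq:spcost}, this gives $E\le\theta'\Esp(R')$, which proves \eqref{eq:sp}.

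Finally, let $S\ge\Gamma_K$ and $R_{\mathrm{cr}}<R<C$. Then $\theta=1$ and $\Esp$ is continuous at $R$, so \eqref{eq:sp} gives $E\le\Esp(R)$. Block codes of length $N$ attain this exponent on $V$ without feedback~\cite[Sec.~5.6]{Gal68}. When such a code is used for all $K$ receivers, its error probability grows by a factor of at most $K$, and $\Ps=0$.\hfill\IEEEQED

\begin{thebibliography}{99}
\bibitem{Sha56} C.~E. Shannon, ``The zero error capacity of a noisy channel,'' \emph{IRE Trans. Inf. Theory}, vol.~2, no.~3, pp.~8--19, 1956.
\bibitem{Nak19} B.~Nakibo\u glu, ``The sphere packing bound for DSPCs with feedback \`a la Augustin,'' \emph{IEEE Trans. Commun.}, vol.~67, no.~11, 2019; arXiv:1806.11531.
\bibitem{Bur76} M.~V. Burnashev, ``Data transmission over a discrete channel with feedback. Random transmission time,'' \emph{Probl. Inf. Transm.}, vol.~12, no.~4, pp.~250--265, 1976.
\bibitem{YI79} H.~Yamamoto and K.~Itoh, ``Asymptotic performance of a modified Schalkwijk--Barron scheme for channels with noiseless feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~6, pp.~729--733, 1979.
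\bibitem{TT17} L.~V. Truong and V.~Y.~F. Tan, ``On the reliability function of the common-message broadcast channel with variable-length feedback,'' arXiv:1701.01530, 2017.
\bibitem{HM90} J.~Y. Halpern and Y.~Moses, ``Knowledge and common knowledge in a distributed environment,'' \emph{J. ACM}, vol.~37, no.~3, pp.~549--587, 1990.
\bibitem{TYDP18a} K.~F. Trillingsgaard, W.~Yang, G.~Durisi, and P.~Popovski, ``Common-message broadcast channels with feedback in the nonasymptotic regime: Stop feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~12, 2018; arXiv:1607.03519.
\bibitem{TYDP18b} K.~F. Trillingsgaard, W.~Yang, G.~Durisi, and P.~Popovski, ``Common-message broadcast channels with feedback in the nonasymptotic regime: Full feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~12, pp.~7719--7741, 2018.
\bibitem{BNRT09} P.~Berlin, B.~Nakibo\u glu, B.~Rimoldi, and E.~Telatar, ``A simple converse of Burnashev's reliability function,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~7, pp.~3074--3080, 2009.
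\bibitem{DS08} S.~C. Draper and A.~Sahai, ``Variable-length channel coding with noisy feedback,'' \emph{Eur. Trans. Telecommun.}, vol.~19, no.~4, pp.~355--370, 2008.
\bibitem{NT09} U.~Niesen and A.~Tchamkerten, ``Tracking stopping times through noisy observations,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~1, pp.~422--432, 2009.
\bibitem{NZ12} B.~Nakibo\u glu and L.~Zheng, ``Errors-and-erasures decoding for block codes with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~1, pp.~24--49, 2012.
\bibitem{LJ20} A.~Lalitha and T.~Javidi, ``On error exponents of almost-fixed-length channel codes and hypothesis tests,'' arXiv:2012.00077, 2020.
\bibitem{FLP85} M.~J. Fischer, N.~A. Lynch, and M.~S. Paterson, ``Impossibility of distributed consensus with one faulty process,'' \emph{J. ACM}, vol.~32, no.~2, pp.~374--382, 1985.
\bibitem{SW89} N.~Santoro and P.~Widmayer, ``Time is not a healer,'' in \emph{Proc. STACS}, 1989, pp.~304--313.
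\bibitem{VL96} G.~Varghese and N.~A. Lynch, ``A tradeoff between safety and liveness for randomized coordinated attack,'' \emph{Inf. Comput.}, vol.~128, no.~1, pp.~57--71, 1996.
\bibitem{KLR26} S.~Knight, D.~Lehnherr, and S.~Rajsbaum, ``An epistemic analysis of random coordinated attack,'' arXiv:2606.17860, 2026.
\bibitem{FPR25} P.~Fraigniaud, B.~Patt-Shamir, and S.~Rajsbaum, ``Coordination through stochastic channels,'' in \emph{Proc. DISC}, 2025.
\bibitem{FPR26} P.~Fraigniaud, B.~Patt-Shamir, and S.~Rajsbaum, ``Consensus with stochastic broadcast,'' arXiv:2608.27336, 2026.
\bibitem{FII23} M.~Frick, R.~Iijima, and Y.~Ishii, ``Learning efficiency of multiagent information structures,'' \emph{J. Political Economy}, vol.~131, no.~12, 2023.
\bibitem{Che52} H.~Chernoff, ``A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations,'' \emph{Ann. Math. Statist.}, vol.~23, no.~4, pp.~493--507, 1952.
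\bibitem{Gal68} R.~G. Gallager, \emph{Information Theory and Reliable Communication}. New York: Wiley, 1968.
\end{thebibliography}

\end{document}
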